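# Private Asynchronous Kernelized Contextual Bandits with Communication Linear in the Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous distributed kernel bandit learning currently relies on a shared dictionary of raw observations. With $N$ clients, horizon $T$ and maximum information gain $\gamma$, the algorithm of Li et al. (2023) has regret $O(\gamma\sqrt T+N\gamma)$, transfers $\tilde O(N^2\gamma^3)$ scalars, and offers no privacy. We give an algorithm that transfers $\tilde O(N\gamma^2+\gamma^3)$ scalars and is differentially private against the server, including the timing of its messages. Up to logarithms, it keeps the same regret apart from an additive term $\gamma\sqrt{N(N+\gamma)}/\varepsilon$. With independent noise and $K$ arms per step, its leading term improves to $\tilde O(\sqrt{T\gamma\log K})$. The results hold for every bounded kernel and adversarially chosen, oblivious arm sets. A lower bound shows that the privacy term is optimal, up to logarithms, among protocols that communicate rarely, when $N\ge\gamma$ and $\varepsilon\le1$.

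## 1 Introduction

In a contextual bandit problem, a learner repeatedly picks an arm from a changing set and sees only that arm's reward. Kernel bandits model the mean reward as a function in a reproducing kernel Hilbert space (RKHS). In applications such as recommendation and mobile health, the interactions are spread over many clients. These clients are available at irregular times, have limited bandwidth, and hold sensitive records.

Li et al. (2023) addressed the first two constraints with Async-KernelUCB, in which only the active client talks to the server. Their Theorem 4.5 gives regret $O(\gamma\sqrt T+N\gamma)$ at communication cost $\tilde O(N^2\gamma^3)$. They left a differentially private version as an open direction.

There are three obstacles to such a version. A Nyström dictionary publishes raw records. An event trigger leaks information through the times of messages. Finally, isotropic privacy noise forces heavier regularization, so its cost grows with $\sqrt T$.

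We remove these obstacles and also lower the communication cost. We replace the dictionary by a data-independent embedding and drive the trigger by a private counter. Clients upload noisy sketches and residuals in coordinates adapted to the current confidence ellipsoid, and the server transmits that ellipsoid through only $O(\gamma)$ rank-one corrections. The table omits logarithmic factors.

| Algorithm | Regret | Scalars transferred | Private |
|---|---|---|---|
| Li et al. (2023) | $\gamma\sqrt T+N\gamma$ | $N^2\gamma^3$ | no |
| Theorem 4.4(a) | $\gamma\sqrt T+N\gamma+\gamma\sqrt{N(N+\gamma)}/\varepsilon$ | $N\gamma^2+\gamma^3$ | yes |
| Theorem 4.4(b) | $\sqrt{T\gamma\log K}+N\gamma+\gamma\sqrt{N(N+\gamma)}/\varepsilon$ | $N\gamma^2+\gamma^3$ | yes |

Taking $\varepsilon=\infty$ gives a direct improvement of the non-private theorem. The embedding uses shared randomness, which part (a) does not need if the domain of the arms is public.

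## 2 Related Works

Asynchronous linear bandits were introduced by Li & Wang (2022). He et al. (2022a) obtained $\tilde O(dN^2)$ exchanges of $d\times d$ matrices, and we reuse their determinant-epoch argument. Fan et al. (2023) obtained regret $\tilde O(\sqrt{dT})$ for finite arm sets with the same order of exchanges, and Yang et al. (2026) shortened the messages by sketching. For kernels, Li et al. (2022) gave the synchronous predecessor of Async-KernelUCB. Pavlovic et al. (2024) attained order-optimal regret with shared randomness, for synchronized agents on a fixed domain. None of these algorithms is private.

Shariff & Sheffet (2018) studied private linear contextual bandits, and Dubey & Pentland (2020) studied the federated case. Zhou & Chowdhury (2023) showed that the latter's trigger leaks information. Their fixed schedule uses $\sqrt T$ synchronizations and pays $\tilde O(d^{3/4}N^{1/4}\sqrt{T/\varepsilon})$ for privacy, with $T$ counting all interactions.

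For a single linear learner, weighted regression makes the privacy cost additive. Chen et al. (2025) proved this for stochastic contexts. Zhou (2026) proved it for adversarial contexts, with additive terms scaling as $d^2$ and $d^{5/2}$. For $N=1$, the linear kernel and oblivious contexts, our term is $\tilde O(d^{3/2}/\varepsilon)$. Private kernel contextual bandits have been treated for a single learner, with restricted kernels (Dubey, 2021) or with stochastic contexts and random projections (Pavlovic et al., 2025).

Our weights follow the idea of Chen et al. (2025), Zhou (2026) and He et al. (2022b). We also borrow private preconditioning and recentering (Kamath et al., 2019; Biswas et al., 2020), tree aggregation (Dwork et al., 2010; Chan et al., 2011), approximation by Gaussian functionals (Mathé, 1991), the potential of Byrd & Nocedal (1989), and layered elimination (Auer, 2002; Valko et al., 2013). Our technical contribution is an asynchronous estimator built from private sketches, together with a proof that the errors it feeds back into itself contract.

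## 3 Preliminaries

### 3.1 Problem Formulation

At step $t\in[T]$, client $i_t\in[N]$ picks $x_t\in\mathcal A_t\subseteq\mathbb R^d$ and observes $y_t=f(x_t)+\eta_t$. It may then open an exchange with the server. No other communication is allowed. The sets $\mathcal A_t$ are arbitrary but fixed in advance. So is the order $(i_t)$, except in Theorem 4.4(c). The learner's random bits are independent of everything that happens before they are used.

**Kernelized Reward Function** We have $f(x)=\langle\theta_\star,\phi(x)\rangle$, where $\phi$ is the feature map of a known kernel and $\|\theta_\star\|\le S$. On $\mathcal A=\bigcup_t\mathcal A_t$ we assume $\|\phi(x)\|\le L$ and $|f(x)|\le B$. One can always take $B=LS$. We consider two noise conditions, of which the first is that of Li et al. (2023).

- **(M)** Given the past, $i_t$ and $x_t$, the noise $\eta_t$ is centered and $R$-sub-Gaussian.
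- **(I)** In addition, $\eta_t=\eta_t(x_t)$ for independent random functions $\eta_t(\cdot)$ whose values are centered and $R$-sub-Gaussian.

For $\lambda>0$, let $\gamma_T=\sup\frac12\log\det(\mathbf I+\mathbf K/\lambda)$, where $\mathbf K$ ranges over the kernel matrices of sequences of $T$ points of $\mathcal A$. The learner knows a bound $\gamma\ge\max(1,\gamma_T)$. We assume $\gamma\le T/2$, since otherwise any policy has regret $O(B\gamma)$.

**Regret and Communication Cost** The regret is $R_T=\sum_t(\sup_{x\in\mathcal A_t}f(x)-f(x_t))$, and $C_T$ counts all scalars sent in either direction. The notation $O(\cdot)$ in our results hides absolute constants. The notation $\tilde O(\cdot)$ also hides logarithms and treats $L,S,R,\lambda$ as constants.

**Privacy** The *record* of step $t$ consists of $\mathcal A_t$ and the rewards its arms would yield. The order $(i_t)$ is public. Consider any two record sequences, not necessarily obeying the model, that differ only at a step $t_0$. Let $P,Q$ be the two joint laws of the shared randomness, all messages with their times, and the arms $(x_t)_{t\ne t_0}$. A protocol is *$\varepsilon$-private* if, for every behavior of the server, the Rényi divergences satisfy
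$$D_a(P\|Q)\le a\varepsilon^2/2\qquad\text{for all }a>1.$$
This is $\varepsilon^2/2$-zero-concentrated differential privacy. It implies $(\varepsilon^2/2+\varepsilon\sqrt{2\log(1/\delta')},\delta')$-differential privacy for every $\delta'\in(0,1)$ (Bun & Steinke, 2016).

### 3.2 Shared Embedding & Tree Aggregation

Fix a failure probability $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Put
$$h=1+\lfloor\log_2T\rfloor,\qquad \iota=\log\frac{100T^3(1+L^2/\lambda)}{\delta},\qquad \varrho=4\sqrt{\lambda\gamma/T}.$$

**Thinning** Let $K$ be the smaller of $\lceil(1+2L/\varrho)^{3\gamma}\rceil$ and any known bound on all $|\mathcal A_t|$. Put $\ell=\iota+\log K$, so that $\ell=O(\gamma\iota)$ even for infinite arm sets. By a fixed greedy rule, the client selects arms of $\mathcal A_t$ whose features are more than $3\varrho$ apart, stopping when none can be added or $K$ are selected. By Lemma A.4 the selection is maximal, so restricting to it costs at most $3S\varrho$ regret per step. From now on, an *arm* is a member of a thinned set.

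**Embedding** Choose an integer $m\ge C_0(\gamma+\ell)$. The clients share independent centered Gaussian processes $\psi_1,\dots,\psi_m$ whose covariance is the kernel. They use
$$z(x)=m^{-1/2}(\psi_1(x),\dots,\psi_m(x))^\top .$$

**Tree Aggregation** For an integer $k\ge1$, let $k^-$ be $k$ with its lowest binary one erased. The *chain* of $k$ consists of the positive numbers among $k,k^-,(k^-)^-,\dots$. For $k\le T$ it has at most $h$ members $j$, and their intervals $(j^-,j]$ partition $[k]$. Every integer lies in at most $h$ of the intervals $(j^-,j]$ with $j\le T$.

## 4 Methodology

### 4.1 Algorithm

The algorithm takes a communication threshold $D\in(0,1/N]$ and an exploration coefficient $\alpha$, both specified in Section 4.3. Its other parameters are
$$\zeta=7S\varrho\sqrt{\ell/m},\qquad b=6\sqrt\lambda S+\zeta\sqrt T,\qquad Y=B+\zeta+R\sqrt{2\iota},$$
$$\Lambda=3(m+N)\iota,\qquad n_0=\lceil C_0\Lambda/N\rceil,\qquad \sigma=5\sqrt h/\varepsilon,$$
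$$\kappa=N+C_0\sigma h\big(\sqrt{N\Lambda}+\sqrt\iota/D\big),\qquad c=18/\kappa,\qquad \nu=c\sigma .$$
Here $\zeta$ bounds the embedding error, $c$ is a clipping radius, and $\nu$ is the scale of the privacy noise.

The server holds a positive definite *metric* $W\in\mathbb R^{m\times m}$ and an estimate $\theta\in\mathbb R^m$. Each client holds the copy it last downloaded.

---
**Algorithm 1** Private Asynchronous Kernel Bandit

1. Initialize $W=\lambda\mathbf I$ and $\theta=0$ at the server and at every client.
2. For $t=1,\dots,T$:
   - [Client $i_t$] Select $x_t$, observe $y_t$, compute (1), and update the noisy counter.
   - If the counter is at least $2D$:
     - [Client $\to$ Server] Close the batch and send $\Omega_J,P_J,g_J$ from (2).
     - [Server] Update $\theta$ by (3) and $W$ by (4).
     - [Server $\to$ Client] Send $\theta$ and the corrections to $W$ that this client has not yet received.
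---

**Arm Selection** With its copy $(W,\theta)$, the client computes $u(x)=\|z(x)\|_{W^{-1}}$. The *UCB rule* maximizes $z(x)^\top\theta+\alpha u(x)$, with ties broken by a fixed rule. The client sets $z_t=z(x_t)$ and $u_t=u(x_t)$. The step has *weight* and *mass*
$$w_t=\min\Big\{1,\frac{\alpha}{\kappa u_t(Y+\alpha u_t)}\Big\},\qquad a_t=w_tu_t^2\le\frac1\kappa, \tag{1}$$
with $w_t=1$ if $u_t=0$.

**Private Event Trigger** The client's steps since its last exchange form its open *batch*. At the $j$-th step of a batch, it stores the total mass of the steps in positions $(j^-,j]$, plus fresh $\mathcal N(0,\nu^2)$ noise. The counter is the sum of the stored values along the chain of $j$.

**Sketched Upload** When client $i$ closes its $k$-th batch, it forms the *block* $J=(i,k)$, consisting of the steps in its batches $k^-+1,\dots,k$. Let $(W_J,\theta_J)$ be its current copy, and write $\bar z_s=W_J^{-1/2}z_s$ for $s\in J$. Put $n_J=n_0(k-k^-)$.

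The client draws $\Omega_J\in\mathbb R^{m\times n_J}$ with independent $\mathcal N(0,1/n_J)$ entries, and standard Gaussian $\Xi_J\in\mathbb R^{m\times n_J}$ and $\xi_J\in\mathbb R^m$. It computes
$$P_J=\sum_{s\in J}\operatorname{clip}_c\big(w_s\bar z_s\bar z_s^\top\Omega_J\big)+\nu\Xi_J,\qquad 
g_J=\sum_{s\in J}\operatorname{clip}_{\alpha c}\big(w_s\bar z_s(y_s-z_s^\top\theta_J)\big)+\alpha\nu\xi_J. \tag{2}$$
Here $\operatorname{clip}_r$ projects onto the Frobenius or Euclidean ball of radius $r$.

**Server Update** Let $\mathcal J$ contain the blocks $(i,k)$ with $k$ in the chain of client $i$'s current number of closed batches. These at most $Nh$ blocks partition the uploaded steps. The server sets
$$H_J=W_J^{1/2}P_J\Omega_J^\top W_J^{1/2},\qquad H=\lambda\mathbf I+\sum_{J\in\mathcal J}H_J,\qquad 
\theta=H^{-1}\sum_{J\in\mathcal J}\big(W_J^{1/2}g_J+H_J\theta_J\big). \tag{3}$$
Let $\bar H=(H+H^\top)/2$. While there are $q$ and $\rho\notin[\frac12,2]$ with $\bar Hq=\rho Wq$ and $q^\top Wq=1$, it makes the *correction*
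$$W\leftarrow W+(\rho-1)(Wq)(Wq)^\top. \tag{4}$$
A correction resets one generalized eigenvalue to one and preserves the others, so the loop terminates. If $\bar H$ is not positive definite, the server leaves $(W,\theta)$ unchanged.

**Layered Arm Selection** The *layered rule* runs $h$ separate copies of this estimator, called levels. Each has its own counters and exchanges. Starting with all arms of the current set, the client visits levels $j=1,\dots,h$:

- If some remaining arm has $\alpha u(x)>2^{-j}B$ at level $j$, it plays the remaining arm with the largest $u(x)$, feeds the observation to level $j$, and stops.
- Otherwise it keeps the arms whose value $z(x)^\top\theta$ at level $j$ is within $2(2^{-j}B+\zeta)$ of the largest.

If it passes level $h$, it plays any remaining arm. Every level that is not fed processes the null input $z_t=0$, $y_t=0$, so all counters advance.

### 4.2 Analysis of Embedding and Metric Accuracy

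Put $\Gamma=144\gamma$.

**Lemma 4.1** (Embedding accuracy). *With probability at least $1-\delta/4$, there is $v\in\mathbb R^m$ with $\|v\|\le6S$ such that every arm satisfies $\|z(x)\|\le3L$ and $|f(x)-z(x)^\top v|\le\zeta$, and every sequence of at most $T$ arms satisfies*
$$\log\det\Big(\mathbf I+\lambda^{-1}\sum_sz(x_s)z(x_s)^\top\Big)\le\Gamma.$$

The analysis of regret and communication conditions on such an embedding. Consider one estimator. A subscript $t$ denotes its state at the end of step $t$. Let $\mathcal U_t$ be the set of uploaded steps, and let
$$V_t=\lambda\mathbf I+\sum_{s\in\mathcal U_t}w_sz_sz_s^\top .$$
No party knows this matrix exactly. The next lemma shows that the server tracks it.

**Lemma 4.2** (Metric accuracy and total mass). *On an event $\mathcal E$ of probability at least $1-\delta/(4h)$:*

1. *Every closed batch has mass in $[D,4/N]$, and every open batch has mass at most $3D$.*
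2. *For all $t$, $\|V_t^{-1/2}(H_t-V_t)V_t^{-1/2}\|\le\frac14$ and $\frac13V_t\preceq W_t\preceq3V_t$.*
3. *There are at most $20\Gamma$ corrections, and $\sum_ta_t\le184\Gamma$.*

Both lemmas are proved in Appendix B. The difficulty in Lemma 4.2 is that the metric and the set of current blocks depend on earlier privacy noise. The current blocks are determined by $N$ batch counts, so a union bound over them adds only $N\iota$ to the $m\iota$ needed for a net.

### 4.3 Analysis of Regret and Communication Cost

We treat three settings.

- **(a)** The UCB rule under (M), with $D=1/N$ and $\alpha=C_0(b+R\sqrt{\gamma+\iota})$.
- **(b)** The layered rule under (I), with $D=1/N$ and $\alpha=C_0(b+R\sqrt\ell)$.
- **(c)** As in (a), but $i_t$ may depend on the entire past, and $D=\min\{1/N,\gamma/(N^2\iota)\}$.

**Lemma 4.3** (Confidence bound). *In each setting and for each estimator, with probability at least $1-\delta/(2h)$, the event $\mathcal E$ holds and, for all $t$ and all arms $x$,*
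$$|z(x)^\top(\theta_t-v)|\le\alpha\|z(x)\|_{W_t^{-1}}.$$

This leads to our main result. The proofs are in Appendices C and D.

**Theorem 4.4.** *Algorithm 1 is $\varepsilon$-private under either selection rule. With probability at least $1-\delta$, in settings (a) and (c),*
$$R_T=O\Big(\sqrt{T\gamma}\,\big(b+R\sqrt{\gamma+\iota}\big)+(B+R\sqrt\iota)\gamma\kappa\Big),\qquad C_T=O\Big(\frac{h\iota\,\gamma m(N+m)}{ND}\Big),$$
*and in setting (b),*
$$R_T=O\Big(\sqrt{hT\gamma}\,\big(b+R\sqrt\ell\big)+h(B+R\sqrt\iota)\gamma\kappa\Big),\qquad C_T=O\big(h^2\iota\,\gamma m(N+m)\big).$$
*For $m=\lceil C_0(\gamma+\ell)\rceil$ we have $m=\tilde O(\gamma)$ and $b=O(S\sqrt{\lambda\min(\gamma,\ell)})$. Writing $\Pi=\gamma\sqrt{N(N+\gamma)}/\varepsilon$, the bounds become*

- **(a)** $R_T=\tilde O(\gamma\sqrt T+N\gamma+\Pi)$ *and* $C_T=\tilde O(N\gamma^2+\gamma^3)$;
- **(b)** $R_T=\tilde O(\sqrt{T\gamma\log(2K)}+N\gamma+\Pi)$ *and* $C_T=\tilde O(N\gamma^2+\gamma^3)$;
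- **(c)** $R_T=\tilde O(\gamma\sqrt T+N\gamma+\Pi+N^2/\varepsilon)$ *and* $C_T=\tilde O(N^2\gamma+\gamma^3)$.

No context is ever transmitted, and these bounds have no explicit dependence on $d$. Setting (c) shows that the communication cost improves on $N^2\gamma^3$ even when the order of the clients reacts to past rewards.

**Removing shared randomness** Suppose a public domain containing $\mathcal A$ has information gain at most $\gamma$. Apply Lemma A.4 to it, and let $z(x)$ and $v$ be the projections of $\phi(x)$ and $\theta_\star$ on the resulting subspace, padded with zeros. The conclusions of Lemma 4.1 then hold surely with $\zeta=S\varrho$. Thus $b=O(S\sqrt{\lambda\gamma})$, and (a) and (c) keep their stated orders.

## 5 Lower Bound

A private client cannot reliably contact the server after one surprising record unless it also does so often without one. This forces a delay of order $1/\varepsilon$ for every client and every new direction.

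**Theorem 5.1.** *Let $p\ge1$, $0<\varepsilon\le1$, $n=\lceil1/(4\varepsilon)\rceil$ and $M=\lfloor T/(Npn)\rfloor\ge1$. Consider round-robin clients, the linear kernel on $\mathbb R^p$, and noiseless instances with $\theta_\star\in\{\pm1\}^p$ in which each $\mathcal A_t$ is $\{0\}$ or some $\{\pm\mathbf e_j\}$. Suppose an $\varepsilon$-private protocol makes at most $NM/2$ exchanges in expectation on every such instance. Then $\mathbb ER_T\ge Np/(16\varepsilon)$ on one of them.*

The proof is in Appendix E. The permitted number of exchanges grows linearly in $T$. On these instances $B=L=1$, $R=0$ and $S=\sqrt p$. Take $\lambda=1/(pT)$ and $\gamma=O(p\log(1+T))$. For $N\ge p$, our algorithm then has regret $\tilde O(Np/\varepsilon)$ with $\tilde O(Np)$ exchanges, which matches the lower bound.

## Conclusions

Asynchronous kernel bandits can be learned privately, at an additive cost in regret and with less communication than Async-KernelUCB. Under independent noise and polynomially many arms, the leading regret term also falls from $\gamma\sqrt T$ to $\tilde O(\sqrt{T\gamma})$.

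We do not claim that the communication cost is optimal, and our bounds on the privacy cost do not match when $N<\gamma$. The work is theoretical: we report no experiments and do not address the cost of evaluating the shared Gaussian processes.

## A Technical Lemmas

**Lemma A.1** (Theorem 1 and Lemmas 11–12 of Abbasi-Yadkori et al., 2011). *Let $A_t=\lambda'\mathbf I+\sum_{s\le t}q_sq_s^\top$ with $\lambda'>0$.*

1. *If $q_s$ is predictable and $\eta_s$ is conditionally $R$-sub-Gaussian, then with probability at least $1-e^{-x}$, for all $t$, $\|\sum_{s\le t}q_s\eta_s\|_{A_t^{-1}}^2\le R^2(\log\det(A_t/\lambda')+2x)$.*
2. *$\sum_{s\le t}\min(1,\|q_s\|^2_{A_{s-1}^{-1}})\le2\log\det(A_t/\lambda')$.*
3. *If $0\prec A\preceq A'$, then $A'\preceq(\det A'/\det A)A$.*

**Lemma A.2** (Gaussian estimates). *Let $\omega$ be a standard Gaussian vector and $x\ge0$.*

1. *If $\|A\|\le1$ and $\operatorname{rank}A\le n$, then $\mathbb P(\|A\omega\|>\sqrt n+\sqrt{2x})\le e^{-x}$.*
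2. *Except with probability $2e^{-x}$, the singular values of an $m\times r$ standard Gaussian matrix with $r\le m$ lie within $\sqrt r+\sqrt{2x}$ of $\sqrt m$.*
3. *$\mathbb P(|\omega_1|>x)\ge\frac12e^{-x^2}$.*

The first two are standard (Davidson & Szarek, 2001). The third follows by using $(x+u)^2/2\le x^2+u^2$ in the tail integral.

**Lemma A.3.** *Let $X,X'$ be centered and jointly Gaussian, and let $\varsigma^2=\operatorname{Var}X\operatorname{Var}X'$. If $|\beta|\varsigma\le\frac14$, then $\log\mathbb Ee^{\beta(XX'-\mathbb EXX')}\le2\beta^2\varsigma^2$.*

*Proof.* With correlation $r$, the product $XX'$ has the law of $\varsigma(\frac{1+r}2\omega_1^2-\frac{1-r}2\omega_2^2)$. Apply $\log\mathbb Ee^{u(\omega_1^2-1)}\le2u^2$, valid for $|u|\le\frac14$, to both terms. ∎

**Lemma A.4.** *Suppose a set $\mathcal X$ with feature norms at most $L$ has information gain at most $\gamma\le T/2$. There is a subspace $\mathcal S\subseteq\operatorname{span}\phi(\mathcal X)$ of dimension at most $3\gamma$ within distance $\varrho$ of every $\phi(x)$, $x\in\mathcal X$. Any subset whose features are more than $3\varrho$ apart has at most $(1+2L/\varrho)^{3\gamma}$ points.*

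*Proof.* Write $\Sigma_t=\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$ and $\pi_t(x)=\phi(x)^\top(\lambda\mathbf I+\Sigma_t)^{-1}\phi(x)$. Choose $x_t\in\mathcal X$ successively so that $\pi_{t-1}(x_t)\ge\frac12\sup\pi_{t-1}$. Since $\pi_t$ decreases in $t$,
$$T\log(1+\tfrac12\sup\pi_T)\le\sum_t\log(1+\pi_{t-1}(x_t))=\log\det(\mathbf I+\Sigma_T/\lambda)\le2\gamma .$$
Thus $\sup\pi_T\le8\gamma/T$. Let $\mathcal S$ be spanned by the eigenvectors of $\Sigma_T$ with eigenvalue above $\lambda$. Its dimension is at most $2\gamma/\log2\le3\gamma$, and $\operatorname{dist}(\phi(x),\mathcal S)^2\le2\lambda\pi_T(x)\le\varrho^2$.

Features more than $3\varrho$ apart have projections more than $\varrho$ apart. The volume bound in a ball of radius $L$ gives the last claim. ∎

## B Proof of Lemmas in Section 4.2

We repeatedly use $e^{-\iota}\le\delta/(100T^2h)$.

### B.1 Proof of Lemma 4.1

There are at most $KT$ arms, and they do not depend on the embedding. Work in the span of their features and project $\theta_\star$ onto it. There $z(x)=G\phi(x)$, where $G$ has independent $\mathcal N(0,1/m)$ entries.

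Apply Lemma A.4 to the arms. Split $\phi=\phi_1+\phi_2$, $\theta_\star=\vartheta_1+\vartheta_2$ and $G=[G_1,G_2]$ along $\mathcal S\oplus\mathcal S^\perp$. By Lemma A.2, except with probability $(3+KT)e^{-\ell}$, the singular values of $G_1$ lie in $[\frac12,2]$, and $\|G_2q\|\le2\|q\|$ for $q=\vartheta_2$ and for every $q=\phi_2(x)$. In particular $\|z(x)\|\le3L$.

Let $Q$ project onto the orthogonal complement of the range of $G_1$. Its rank $m'$ is at least $m/2$. Set
$$v_1=G_1(G_1^\top G_1)^{-1}\vartheta_1,\qquad v=v_1+\frac m{m'}QG_2\vartheta_2 .$$
Then $\|v_1\|\le2S$, $\|v\|\le6S$, and
$$z(x)^\top v-f(x)=\langle v_1,G_2\phi_2\rangle+\Big[\frac m{m'}\langle QG_2\vartheta_2,QG_2\phi_2\rangle-\langle\vartheta_2,\phi_2\rangle\Big].$$
Condition on $G_1$. The first term is Gaussian with standard deviation at most $2S\varrho/\sqrt m$. The bracket is an average of $m'$ independent centered Gaussian products with $\varsigma\le S\varrho$. By Lemma A.3 and Chernoff's bound, the two terms have absolute values at most $3S\varrho\sqrt{\ell/m}$ and $4S\varrho\sqrt{\ell/m}$, except with probability $4e^{-\ell}$. The total failure probability is at most $(3+5KT)e^{-\ell}\le\delta/4$.

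Finally, $zz^\top\preceq2(G_1\phi_1)(G_1\phi_1)^\top+2(G_2\phi_2)(G_2\phi_2)^\top$, and the Gram matrix of the vectors $G_1\phi_1(x_s)$ is at most $4\mathbf K$. For $A,A'\succeq0$ we have $\log\det(\mathbf I+A+A')\le\log\det(\mathbf I+A)+\operatorname{tr}A'$. The log-determinant in the lemma is therefore at most
$$\log\det(\mathbf I+8\mathbf K/\lambda)+8T\varrho^2/\lambda\le16\gamma+128\gamma=\Gamma.\qquad∎$$

### B.2 Proof of Lemma 4.2

Let $\tau(s)$ be the time of client $i_s$'s last exchange before step $s$, or $0$ if there is none. Let $\tau(J)$ be its value at the last step of $J$, so that $(W_J,\theta_J)=(W_{\tau(J)},\theta_{\tau(J)})$. Define
$$V_J=\sum_{s\in J}w_sz_sz_s^\top,\qquad \bar V_J=W_J^{-1/2}V_JW_J^{-1/2},$$
$$E_J=W_J^{1/2}(\bar V_J\Omega_J+\nu\Xi_J)\Omega_J^\top W_J^{1/2}-V_J .$$
When nothing is clipped in $P_J$, we have $H_J=V_J+E_J$. Put $\mu=36/(Nn_0)$. The parameters satisfy
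$$\mu\le\frac{36}{C_0\Lambda},\qquad \nu^2\le\frac{324}{C_0^2h^2N\Lambda},\qquad \frac{\nu^2}{n_0}\le\frac{324}{C_0^3\Lambda^2},\qquad h\nu\sqrt{2\iota}\le D. \tag{5}$$

Fix a net $\mathcal Q$ of the Euclidean ball of radius $\lambda^{-1/2}$, with mesh $\frac18(\lambda+9TL^2)^{-1/2}$ and $|\mathcal Q|\le e^{m\iota}$. Let $\mathcal Q_t=\{p\in\mathcal Q:\|p\|_{V_t}\le\frac98\}$. Since $\lambda\mathbf I\preceq V_t\preceq(\lambda+9TL^2)\mathbf I$, every point of the $V_t$-unit ball is within $V_t$-distance $\frac18$ of $\mathcal Q_t$. Hence, for every vector $g$ and matrix $E$,
$$\|g\|_{V_t^{-1}}\le\tfrac87\max_{p\in\mathcal Q_t}p^\top g,\qquad \|V_t^{-1/2}EV_t^{-1/2}\|\le2\max_{p,q\in\mathcal Q_t}p^\top Eq. \tag{6}$$
Call $t$ *regular* if every $J\in\mathcal J_t$ satisfies $W_J\preceq3V_t$ and $\|\bar V_J\|\le\mu n_J$.

**Lemma B.1.** *Let each $q_J$ be determined before $\Omega_J,\Xi_J$ are drawn. Except with probability $e^{-2\Lambda/3}$, at every regular $t$ with $\|q_J\|_{W_J}\le2$ for all $J\in\mathcal J_t$,*
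$$\max_{p\in\mathcal Q_t}\sum_{J\in\mathcal J_t}p^\top E_Jq_J\le\frac1{20}.$$
*The same statement holds with $\nu W_J^{1/2}\xi_J$ in place of $E_Jq_J$.*

*Proof.* Fix $p\in\mathcal Q$ and batch counts $(k_1,\dots,k_N)\in\{0,\dots,T\}^N$. Call $J=(i,k)$ *eligible* if $k$ is in the chain of $k_i$ and
$$\|p\|_{W_J}\le2,\qquad \|q_J\|_{W_J}\le2,\qquad \|\bar V_J\|\le\mu n_J.$$
Eligibility is decided before the Gaussian variables of $J$ are drawn.

For an eligible block, write $\bar p=W_J^{1/2}p$ and $\bar q=W_J^{1/2}q_J$. Let $X_l$ and $X_l'$ be the $l$-th entries of $\bar p^\top(\bar V_J\Omega_J+\nu\Xi_J)$ and $\bar q^\top\Omega_J$. Given the past, the pairs $(X_l,X'_l)$ are independent and Gaussian, and $p^\top E_Jq_J=\sum_l(X_lX_l'-\mathbb EX_lX_l')$. Their variances satisfy
$$\varsigma^2\le\frac4{n_J}\Big(\frac{\|\bar V_J\bar p\|^2}{n_J}+4\nu^2\Big),\qquad 
\|\bar V_J\bar p\|^2\le\min\{4\mu^2n_J^2,\ \mu n_J\,p^\top V_Jp\}.$$
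Take $\beta=60\Lambda$. By (5), $\beta^2\varsigma^2\le16\beta^2(\mu^2+\nu^2/n_0)\le\frac1{16}$. Lemma A.3 then bounds the conditional log-moment generating function of $p^\top E_Jq_J$ at $\beta$ by $8\beta^2(\mu\,p^\top V_Jp+4\nu^2)$.

Order the eligible blocks by creation time and apply Ville's inequality to the resulting exponential supermartingale. Except with probability $e^{-\Lambda}$, all partial sums satisfy
$$\sum p^\top E_Jq_J\le\frac1{60}+8\beta\Big(\mu\sum p^\top V_Jp+4\nu^2Nh\Big).$$
There are at most $e^{(m+N)\iota}=e^{\Lambda/3}$ choices of $p$ and the counts. Take a union bound over them.

At a time $t$ as in the statement, use the true counts. For $p\in\mathcal Q_t$ we have $\|p\|_{W_J}\le\frac98\sqrt3<2$, so the eligible blocks are exactly those of $\mathcal J_t$. Also $\sum p^\top V_Jp\le\|p\|_{V_t}^2\le2$. By (5), the right side is at most $\frac1{60}+O(1/C_0)\le\frac1{20}$.

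For the last claim, a block with $\|p\|_{W_J}\le2$ contributes a Gaussian whose log-moment generating function at $\beta$ is at most $2\beta^2\nu^2$. The same argument applies. ∎

Let $\mathcal E$ be the event that:

- every counter noise has absolute value at most $\nu\sqrt{2\iota}$;
- $\|\Omega_J^\top\bar z_s\|\le2\|\bar z_s\|$ for every block $J$ and every $s\in J$;
- Lemma B.1 holds for each constant choice $q_J\equiv q\in\mathcal Q$, and for the $\xi_J$.

By Lemma A.2, its failure probability is at most
$$2Te^{-\iota}+T^2e^{-n_0/2}+(e^{m\iota}+1)e^{-2\Lambda/3}\le5T^2e^{-\iota}\le\delta/(4h).$$
The rest of the proof takes place on $\mathcal E$.

*Batch masses:* By (5), the counter is within $D$ of the true mass. An open batch thus has mass at most $3D$. A closed batch has mass at least $D$ and at most $3D+1/\kappa\le4/N$.

*Accuracy:* Item 2 holds at time $0$. Assume it holds before time $t$, and let $s\in J\in\mathcal J_t$. Since $\tau(s)\le\tau(J)<t$, we have $W_J\preceq3V_t$ and $W_{\tau(s)}\preceq3V_{\tau(J)}\preceq9W_J$. Therefore
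$$\|\bar z_s\|\le3u_s. \tag{7}$$
For $J=(i,k)$ this gives $\|\bar V_J\|\le9\sum_{s\in J}a_s\le36(k-k^-)/N=\mu n_J$, so $t$ is regular. Also $\|w_s\bar z_s\bar z_s^\top\Omega_J\|_F\le18a_s\le c$, so nothing is clipped in $P_J$.

Consequently $H_t-V_t=\sum_{J\in\mathcal J_t}E_J$. Lemma B.1 and (6) give the first bound of item 2, and hence $\frac34V_t\preceq\bar H_t\preceq\frac54V_t$. After the corrections, $\frac12\bar H_t\preceq W_t\preceq2\bar H_t$. This gives the second bound and completes the induction.

Every $t$ is thus regular, and Lemma B.1 also gives
$$\Big\|\nu\sum_{J\in\mathcal J_t}W_J^{1/2}\xi_J\Big\|_{V_t^{-1}}\le\frac1{16}. \tag{8}$$

*Number of corrections:* Consider the potential
$$\Psi=\operatorname{tr}(V^{-1}W)-\log\det(V^{-1}W)-m\ge0,$$
which starts at zero. An increase of $V$ raises $\Psi$ by at most the increase of $\log\det V$. These increases total at most $\Gamma$.

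A correction changes $\Psi$ by $(\rho-1)q^\top WV^{-1}Wq-\log\rho$. Since $q^\top W\bar H^{-1}Wq=1/\rho$, the quadratic form lies between $3/(4\rho)$ and $5/(4\rho)$. For $\rho>2$ the change is at most $\frac54(1-1/\rho)-\log\rho\le\frac58-\log2$. For $\rho<\frac12$ it is at most $\frac34(1-1/\rho)-\log\rho\le\log2-\frac34$. Both are below $-\frac1{20}$, so there are at most $20\Gamma$ corrections.

*Total mass:* Let $V_t^+=\lambda\mathbf I+\sum_{s\le t}w_sz_sz_s^\top$. Since $w_sz_sz_s^\top\preceq a_sW_{\tau(s)}$, the bound on open batches gives
$$V_t^+-V_t\preceq9ND\,V_t,\qquad V_t^+\preceq10V_t. \tag{9}$$
The *epoch* at time $t$ is $\lfloor\log\det(V_t/\lambda)\rfloor$. It changes at most $\Gamma$ times.

If the epochs at $\tau(s)$ and $s-1$ agree, Lemma A.1(3) gives $V_{s-1}^+\preceq10e\,V_{\tau(s)}\preceq90W_{\tau(s)}$. Then $a_s\le90\min(1,w_s\|z_s\|^2_{(V_{s-1}^+)^{-1}})$. By Lemma A.1(2), such steps have total mass at most $180\Gamma$.

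Every other step lies in a batch whose time interval, from the preceding exchange to its last step, contains an epoch change. The intervals of one client are disjoint. So there are at most $N\Gamma$ such batches, and their total mass is at most $4\Gamma$. ∎

## C Proof of Lemma 4.3 in Section 4.3

Let $(d_t)_{t=0}^T$ be vectors, with $d_t$ determined by the run up to step $t$ and possibly by auxiliary randomness independent of the run. Define their *response* $(e_t)$ by
$$H_te_t=d_t+\sum_{J\in\mathcal J_t}E_Je_{\tau(J)}, \tag{10}$$
with $e_t=0$ if $H_t$ is singular. For a fixed run, the response is linear in $(d_t)$.

**Lemma C.1** (Stability). *Fix $r>0$. Except with probability $e^{-2\Lambda/3}$, if $\mathcal E$ holds and $\max_t\|d_t\|_{V_t^{-1}}\le r/2$, then $\max_t\|e_t\|_{V_t}\le r$.*

*Proof.* Apply Lemma B.1 with $q_J=e_{\tau(J)}/r$. If the conclusion holds before time $t$, then $\|q_J\|_{W_J}\le\sqrt3$ for $J\in\mathcal J_t$. By (6), the sum in (10) has $V_t^{-1}$-norm at most $r/16$. Lemma 4.2(2) gives $\|e_t\|_{V_t}\le\frac43(\frac r2+\frac r{16})\le r$. ∎

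Put $\zeta_s=f(x_s)-z(x_s)^\top v$, and define
$$d_t'=\sum_{s\in\mathcal U_t}w_sz_s\zeta_s-\lambda v+\alpha\nu\sum_{J\in\mathcal J_t}W_J^{1/2}\xi_J,\qquad d_t''=\sum_{s\in\mathcal U_t}w_sz_s\eta_s .$$
On $\mathcal E$, Cauchy–Schwarz and (8) give $\|d'_t\|_{V_t^{-1}}\le b+\alpha/16\le\alpha/8$. Let $(e_t)$ be the response to $d'+d''$. We first prove
$$|z(x)^\top e_t|\le\tfrac\alpha2\|z(x)\|_{V_t^{-1}}\le\alpha\|z(x)\|_{W_t^{-1}}\quad\text{for all $t$ and all arms $x$}, \tag{11}$$
and then show that $e_t=\theta_t-v$. The second inequality in (11) follows from $W_t\preceq3V_t$.

*Setting (a):* To bound $d''$, condition on all of the learner's random bits. Within a batch, the arms, weights and counter do not depend on that batch's rewards. Since $(i_t,\mathcal A_t)_t$ is fixed, the closing time of a batch is determined when the batch starts.

For each fixed $t$, the vector $\mathbf 1\{s\in\mathcal U_t\}w_sz_s$ is therefore predictable in $s$. Apply Lemma A.1(1), use $w_s^2\le w_s$, and take a union bound over $t$. Except with probability $Te^{-\iota}$,
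$$\max_t\|d_t''\|_{V_t^{-1}}\le R\sqrt{\Gamma+2\iota}\le\alpha/8 .$$
Lemma C.1 with $r=\alpha/2$ gives (11).

*Setting (c):* Write $d''_t$ as the sum over all $s\le t$ minus the sum over open batches. By Lemma A.1(1) and (9), the first sum has squared $V_t^{-1}$-norm at most $10R^2(\Gamma+2\iota)$ for all $t$, except with probability $e^{-\iota}$.

For each $(t_1,\dots,t_N)\in\{0,\dots,T\}^N$, apply Lemma A.1(1) to the predictable vectors $\mathbf 1\{s>t_{i_s}\}w_sz_s$, with $\lambda'=ND\lambda$ and $x=(N+1)\iota$. All these bounds hold except with probability $e^{-\iota}$. At time $t$, use the clients' actual last exchange times. Then $A_t\preceq10ND\,V_t$ by (9). Also $ND\log\det(A_t/\lambda')\le\Gamma$, since $a\log(1+u/a)\le\log(1+u)$ for $a\in(0,1]$ and $u\ge0$.

The sum over open batches thus has squared norm at most $10R^2(\Gamma+4N^2D\iota)=O(R^2\gamma)$. Again $\|d''_t\|_{V_t^{-1}}\le\alpha/8$, and (11) follows as before.

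*Setting (b):* By Lemma C.1, the response to $d'$ has $V_t$-norm at most $\alpha/4$. For $d''$ we need an operator norm bound. For $\omega\in\mathbb R^T$, let $M_t\omega$ be $V_t^{1/2}$ times the response at time $t$ to
$$d^\omega_t=\sum_{s\in\mathcal U_t}w_sz_s\omega_s.$$

Take $\omega$ standard Gaussian and independent of the run. The map $\omega\mapsto V_t^{-1/2}d_t^\omega$ has norm at most one and rank at most $m$. By Lemma A.2(1), $\max_t\|d_t^\omega\|_{V_t^{-1}}\le2\sqrt\Lambda$ except with probability $Te^{-\Lambda/3}$. Lemma C.1 then gives
$$\mathbb P\big(\mathcal E,\ \max_t\|M_t\omega\|>4\sqrt\Lambda\big)\le(T+1)e^{-\Lambda/3}.$$
Given a run with some $\|M_t\|>12$, project $\omega$ on a top right singular vector of $M_t$. By Lemma A.2(3), the conditional probability that $\|M_t\omega\|>4\sqrt\Lambda$ is at least $\frac12e^{-\Lambda/9}$. Hence
$$\mathbb P\big(\mathcal E,\ \max_t\|M_t\|>12\big)\le2(T+1)e^{-2\Lambda/9}\le4Te^{-\iota}.$$

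Now let this estimator be level $j$. The level fed at step $t$ is chosen before $\eta_t$ is seen. We may therefore give each level an independent copy $\eta_t^{(j)}(\cdot)$ of the noise functions without changing the law of the run.

By induction over time, the random bits and the noise of levels below $j$ determine those levels completely. They also determine the arms fed to level $j$, its weights, its batches, and its matrices $P_J,E_J,H_t,W_t$, because none of these uses level $j$'s rewards or estimates. In particular they determine $M_t$ and $V_t$.

Condition on these variables. The noises fed to level $j$ are then independent and $R$-sub-Gaussian. Collect them in $\eta\in\mathbb R^T$, with zeros elsewhere. The response to $d''$ is $V_t^{-1/2}M_t\eta$. If $\|M_t\|\le12$, then except with probability $2e^{-\ell}$,
$$|z(x)^\top V_t^{-1/2}M_t\eta|\le12R\sqrt{2\ell}\,\|z(x)\|_{V_t^{-1}}\le\tfrac\alpha4\|z(x)\|_{V_t^{-1}} .$$
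A union bound over at most $KT$ arms and $T$ times costs $2T^2e^{-\iota}$. Adding the two responses gives (11).

*The response is the estimation error:* Except with probability $2Te^{-\iota}$, all $|\eta_s|\le R\sqrt{2\iota}$. We have $e_0=-v=\theta_0-v$. Suppose $e_s=\theta_s-v$ for all $s<t$. For a non-null step $s\in J\in\mathcal J_t$, (11) gives $|y_s-z_s^\top\theta_J|\le Y+\alpha\|\bar z_s\|$. By (7) and (1),
$$\|w_s\bar z_s(y_s-z_s^\top\theta_J)\|\le9w_su_s(Y+\alpha u_s)\le9\alpha/\kappa\le\alpha c .$$
Nothing is clipped in $g_J$, and therefore
$$W_J^{1/2}g_J+H_J\theta_J=H_Jv+E_Je_{\tau(J)}+\sum_{s\in J}w_sz_s(\zeta_s+\eta_s)+\alpha\nu W_J^{1/2}\xi_J .$$
Summing over $\mathcal J_t$ shows that $\theta_t-v$ solves (10) with $d=d'+d''$. Since $H_t$ is invertible on $\mathcal E$, we conclude that $\theta_t-v=e_t$.

In each setting, the events excluded in this appendix have total probability at most $9T^2e^{-\iota}\le\delta/(4h)$. Together with Lemma 4.2, this proves the lemma. ∎

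## D Proof of Theorem 4.4 in Section 4.3

### D.1 Privacy

Fix two record sequences that differ at $t_0$, and condition on the embedding and the server's random bits. Enlarge the transcript to include every stored counter value. Given the transcript so far, a step's arm, level, weight and reward depend only on that step's own record.

Given the same past transcript, the next item thus has the same conditional law in both runs, unless it is a counter value, a $P_J$ or a $g_J$ to which $t_0$ contributes. Step $t_0$ is non-null in at most two levels, one for each run. In each it enters at most $h$ counter values and $h$ blocks. So at most $6h$ items are affected.

Each affected item is Gaussian. By (1) and the clipping, its two means are at distance $\Delta\le2/\sigma$, measured in units of its noise standard deviation. Along every transcript,
$$\sum\Delta^2\le24h/\sigma^2\le\varepsilon^2 .$$
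The likelihood ratio of one such item has conditional $a$-th moment $\exp(a(a-1)\Delta^2/2)$ under $Q$. Hence $(dP/dQ)^a\exp(-a(a-1)\sum\Delta^2/2)$, evaluated on transcript prefixes, is a $Q$-martingale of mean one. This yields $D_a(P\|Q)\le a\varepsilon^2/2$.

The message times and the arms $(x_t)_{t\ne t_0}$ are functions of the transcript and the unchanged records. The data processing inequality completes the proof. No accuracy event or modeling assumption was used.

### D.2 Communication Cost

With probability at least $1-\delta$, Lemmas 4.1–4.3 hold for all estimators. We work on this event from now on.

By Lemma 4.2, one estimator closes at most $184\Gamma/D$ batches, and each batch lies in at most $h$ blocks. Uploading $J$ costs at most $3mn_J$ scalars, so all uploads cost $O(mn_0h\Gamma/D)$.

Each exchange downloads $m$ scalars for $\theta$. Each of the at most $20\Gamma$ corrections costs $m+1$ scalars and reaches each client at most once. Since $n_0=O((N+m)\iota/N)$ and $1/D\ge N$, the total is $O(h\iota\,\gamma m(N+m)/(ND))$. The layered rule multiplies this by $h$.

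### D.3 Cumulative Regret

Thinning costs at most $3S\varrho T\le2b\sqrt{T\gamma}$. Also $\zeta T\le b\sqrt T$. If $\zeta>B$, then $R_T\le2BT\le2b\sqrt T$ and we are done. We may thus assume $Y=O(B+R\sqrt\iota)$. Let $r_t$ be the regret relative to the thinned set.

If $w_t=1$, then $u_t=\sqrt{a_t}$. If $w_t<1$, then $\kappa a_t=\alpha u_t/(Y+\alpha u_t)$. In both cases,
$$\min(Y,\alpha u_t)\le\alpha\sqrt{a_t}+2Y\kappa a_t. \tag{12}$$

*UCB rule:* Lemmas 4.1 and 4.3 and optimism give $r_t\le2\alpha u_t+2\zeta$. Since also $r_t\le2B\le2Y$, we have $r_t\le2\min(Y,\alpha u_t)+2\zeta$. Sum (12), using Cauchy–Schwarz and $\sum_ta_t\le184\Gamma$. This gives
$$R_T=O(\alpha\sqrt{T\gamma}+Y\kappa\gamma).$$

*Layered rule:* When level $j$ eliminates arms, its predictions on the remaining arms are accurate to $2^{-j}B+\zeta$. The best arm survives, and every survivor has regret at most $4(2^{-j}B+\zeta)$. A step fed to level $j$ therefore satisfies
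$$r_t\le8\cdot2^{-j}B+4\zeta\le8\min(Y,\alpha u_t)+4\zeta,$$
where for $j=1$ we use $r_t\le2B$. A step that passes all levels has $r_t\le4B/T+4\zeta$.

The total mass over all levels is at most $184h\Gamma$, so (12) gives
$$R_T=O(\alpha\sqrt{hT\gamma}+hY\kappa\gamma).$$
Substituting the parameters proves the theorem. ∎

## E Proof of Theorem 5.1 in Section 5

Divide the first $pMNn$ steps into $p$ phases, each made of $M$ windows of length $Nn$. Every client is active $n$ times in a window. Draw $\theta_\star$ uniformly from $\{\pm1\}^p$. Independently in each phase $j$, choose one window uniformly and offer $\{\pm\mathbf e_j\}$ throughout it. All other records are *null*, with arm set $\{0\}$ and reward zero.

Fix a phase $j$, and condition on the signs and windows of the other phases. Let $\mathbb P_0$ be the law of the run when all of phase $j$ is null. Fix a window and a step $t$ in it, and put $i=i_t$. Let $F_t$ be the event that client $i$ opens no exchange in this window before step $t$. For $a\in\{\pm1\}$, let
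$$F_t^a=F_t\cap\{x_t=-a\mathbf e_j\}.$$

Start from the instance in which this window is chosen and $\theta_{\star,j}=a$, and modify it in two stages.

1. Make the other clients' records in the window null, and likewise all records of the window after $t$. This does not change the probability of $F_t^a$. Until its first exchange in the window, client $i$ depends only on its state at the start of the window, its own records and random bits.
2. Make client $i$'s at most $n-1$ earlier records in the window null. The event $F_t^a$ depends only on message times and $x_t$. By privacy and Pinsker's inequality, each replacement changes its probability by at most $\varepsilon/2$. The total change is at most $1/8$.

Only record $t$ of phase $j$ is now non-null. The law of $(\mathbf 1_{F_t},x_t)$ no longer depends on $a$, and $F_t$ has probability $\mathbb P_0(F_t)$. Averaging over $a$, the probability of a wrong arm at step $t$ in the original instance is at least
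$$\tfrac12\mathbb P_0(F_t)-\tfrac18 .$$

Under $\mathbb P_0$ there are at most $NM/2$ exchanges in expectation. So, in expectation, at least half of the $NM$ client–window pairs of phase $j$ contain no exchange. The average of $\mathbb P_0(F_t)$ over windows and their steps is thus at least $\frac12$, and the average probability of a wrong arm is at least $\frac18$.

Each wrong arm costs $2$. Summing over the $Nn$ steps of the chosen window and the $p$ phases gives average regret at least $Npn/4\ge Np/(16\varepsilon)$. Some fixed instance attains this average. ∎
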